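# How many labels does it take to measure calibration error?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many labeled and unlabeled examples are needed to measure the calibration error of a binary predictor over $d$ fixed bins. Suppose we observe $N$ independent forecasts, the first $n$ of which come with labels, and let $\ell=\log(ed)$. First, we show that the minimax error for estimating the weak (binned $\ell_1$) calibration error has order

$$\min\Big\{1,\ \frac{\log\big(1+\sqrt{d\ell/n}\big)}{\ell}+\sqrt{\frac{d}{N\ell}}\Big\}.$$

A small fixed accuracy $\delta$ therefore requires on the order of $d/(\delta^2\log d)$ examples, but only $d^{1-\Theta(\delta)}$ of them need labels. We also find the rate for each individual distribution of forecasts when that distribution is known. Second, for the squared calibration error, we find the optimal order of the length of a distribution-free confidence interval at every level of miscalibration. At a calibrated predictor with $N\ge n\ge d$, it is $\sqrt d/n+d^{3/4}/\sqrt{nN}$. The upper bounds need no distributional assumptions. The lower bounds assume that each bin meets $[\epsilon,1-\epsilon]$, or that the known distribution is supported there, and their constants depend on $\epsilon$.

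**Keywords:** Lower Bounds, Calibration, Label Complexity, Functional Estimation

## 1. Introduction

Auditing a predictor $f:\mathcal X\to[0,1]$ uses two resources. Forecasts $S=f(X)$ are cheap, since they only require running the model. Outcomes $Y\in\{0,1\}$ must be annotated or waited for. We ask how much of each is needed to measure the weak calibration error

$$\mathrm{CE}(f,\mathcal W)=\sup_{w\in\mathcal W}\mathbb E[w(S)(Y-S)].$$

Areces et al. (2024) prove three lower bounds that we take as our starting point.

- If $\mathcal W$ is a binary class shattering $d$ points of $[\epsilon,1-\epsilon]$, the estimation error is at least of order $d^{1/4}n^{-1/2}$ (their Theorem 4).
- If $\mathcal W$ is a binning class and the law of $S$ is fixed, the same bound holds after multiplying by the ratio of the smallest to the largest bin mass (their Theorem 8).
- For the squared error of a predictor with $d$ values, the bound is $\sqrt d/n+\mathrm{CE}/\sqrt n$ (their Corollary 5). They show that the estimator of Kumar et al. (2019) attains it up to logarithms once $n$ is large enough for every value to be observed.

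Each of these constructions uses the same law of $S$ under every hypothesis. The bounds therefore hold however many unlabeled forecasts are available, and they do not measure the cost of learning that law.

We separate the two resources and find the sharp rate in all three settings. For the weak calibration error the two costs add, and the label cost can be polynomially smaller than the total number of examples. For the squared error they interact through the product $nN$.

### 1.1. Organization

Section 2 treats the weak calibration error. After an overview and definitions, Sections 2.3 and 2.4 give matching lower and upper bounds, and Section 2.5 considers a known distribution of forecasts. Section 3 treats the squared error in the same order. Appendices A and B develop the lower and upper bound techniques, and Appendices C and D contain the proofs of the theorems.

## 2. Weak calibration error

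### 2.1. Overview

For a binning class, the weak calibration error is the $\ell_1$ norm of a vector of means. Estimating such norms by polynomial approximation, with lower bounds by moment matching, goes back to Lepski et al. (1999) and Cai and Low (2011). We use both methods.

The closest results concern the $L_1$ distance between distributions on $d$ points. Valiant and Valiant (2011) and Jiao et al. (2018) obtain the rate $\sqrt{d/(n\log d)}$ for that problem. Our fully labeled case $N=n$ is essentially their result, and we claim no novelty for it. Jiao et al. also give rates that depend on a known reference distribution. In that problem the masses of the sampled distribution remain unknown, and the rates differ from those in Section 2.5.

Tian et al. (2017) and Vinayak et al. (2019) estimate the distribution of the biases of $d$ coins from $t$ tosses of each. Their error is $1/t$ for small $t$ and $1/\sqrt{t\log d}$ for larger $t$. In our problem most bins may receive no label, and the bin masses may be impossible to estimate individually. Kong and Valiant (2018) and Cai and Guo (2020) show that information about the covariate distribution helps to estimate explained variance in linear models.

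### 2.2. Formal problem definitions

Fix a partition $B_1,\dots,B_d$ of $[0,1]$ into intervals. For a law $P$ of $(S,Y)$, let

$$p_i=P(S\in B_i),\qquad \mu_i=\mathbb E_P[(Y-S)\mathbf 1\{S\in B_i\}],$$

so that $|\mu_i|\le p_i$. Among functions constant on each bin, let $\mathcal W_B$ be those with values $\pm1$, and let $\mathcal W_{B^2}$ be those with $L^2(P)$ norm at most one. With $0/0=0$,

$$\theta_1:=\mathrm{CE}(f,\mathcal W_B)=\sum_i|\mu_i|,\qquad \theta_2:=\mathrm{CE}(f,\mathcal W_{B^2})^2=\sum_i\frac{\mu_i^2}{p_i}.$$

For $1\le n\le N$, we draw $N$ independent pairs from $P$ and observe all the forecasts and the first $n$ outcomes. The minimax error is

$$\mathfrak M_{n,N}(\mathcal W)=\inf_{\hat\theta}\sup_P\mathbb E_P\big|\hat\theta-\mathrm{CE}(f,\mathcal W)\big|.$$

We write $\mathfrak M_n(\mathcal W,Q)$ when the supremum is restricted to laws with $S\sim Q$. In that case unlabeled forecasts can be simulated, so $N$ plays no role.

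Throughout, $\epsilon\in(0,1/2)$, $\ell=\log(ed)$ and $\ell_i=\log(ei)$. The constants $c,C$ and those hidden by $\lesssim$ are numerical, while $c_\epsilon>0$ depends only on $\epsilon$. For $\lambda>0$ and $l\ge1$, define

$$\beta(\lambda,l)=\min\Big\{1,\frac{\log(1+\sqrt{l/\lambda})}{l}\Big\},\qquad R_1=\min\Big\{1,\ \beta(n/d,\ell)+\sqrt{\frac d{N\ell}}\Big\}.$$

### 2.3. Minimax lower bound for binary witness classes

The two terms in $R_1$ come from different obstructions. Even when the bin masses are known, the labels reveal only a limited number of moments of the residuals $\mu_i/p_i$. When the masses are unknown, a few heavier bins can also cancel the evidence left by many lighter ones.

**Theorem 1** *Let $\mathcal W$ be a class of functions $[0,1]\to\{-1,1\}$ that shatters $d$ points of $[\epsilon,1-\epsilon]$. Then for all $1\le n\le N$,*

$$\mathfrak M_{n,N}(\mathcal W)\ge c_\epsilon R_1 .$$

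**Proof** See Section C.2. ■

### 2.4. A matching upper bound for binning classes

If the masses were known, we could approximate $|\mu_i|$ on $[-p_i,p_i]$ by a polynomial of degree $k$, with total error $O(1/k)$. When $N<d\ell$, however, the sample only places the mass of a light bin in a range of width about $\ell/N$, which can be much larger than $1/d$.

We handle this with a polynomial in both $p_i$ and $\mu_i$. It has high degree in $p_i$, whose powers can be estimated without labels, and low degree in $\mu_i$. We obtain it by rescaling $\mu_i$ with a rough polynomial reciprocal of $p_i$. Because the absolute value is homogeneous, the reciprocal only needs to be correct up to a constant factor.

**Theorem 2** *For every partition into $d$ bins and all $1\le n\le N$,*

$$\mathfrak M_{n,N}(\mathcal W_B)\le CR_1 .$$

**Proof** See Section C.3. ■

When every bin meets $[\epsilon,1-\epsilon]$, the class $\mathcal W_B$ shatters $d$ points of that interval. So for fixed $\epsilon$, Theorem 1 is the best lower bound that follows from shattering alone, up to constants. Solving for the sample sizes gives the following.

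**Corollary 3** *Suppose every bin meets $[\epsilon,1-\epsilon]$, and let $0<\delta<c_\epsilon$. The conditions*

$$N\ge\frac{d}{\gamma^2\delta^2\ell}\qquad\text{and}\qquad n\ge\frac{d\ell}{\big((ed)^{\gamma\delta}-1\big)^2}$$

*are sufficient for $\mathfrak M_{n,N}(\mathcal W_B)\le\delta$ when $\gamma$ is a small numerical constant. They are necessary when $\gamma=1/c_\epsilon$.*

For small fixed $\delta$ and large $d$, an auditor can therefore leave all but a fraction $d^{-\Theta(\delta)}$ of the examples unlabeled, while collecting only a constant factor more examples. For $\delta\le1/\ell$, unlabeled forecasts save at most a constant factor in labels.

### 2.5. Known distributions of forecasts

When the law of $S$ is known, we can give the rate for each law separately. Each bin has its own logarithmic factor, determined by its rank.

**Theorem 4** *Let $Q$ be supported in $[\epsilon,1-\epsilon]$, and let $q_1\ge q_2\ge\cdots$ be its nonzero bin masses. For every $n\ge1$,*

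$$c_\epsilon R_Q\le\mathfrak M_n(\mathcal W_B,Q)\le CR_Q,\qquad R_Q:=\sum_i q_i\,\beta(nq_i,\ell_i).$$

*The upper bound does not need the support condition.*

**Proof** See Section C.1. ■

This is the sharp form of Theorem 8 of Areces et al. (2024). For equal masses, $R_Q\asymp\beta(n/d,\ell)$. At $n=d$ this has order $\log\log d/\log d$, whereas their bound has order $d^{-1/4}$. For $q_i\propto i^{-2}$ on $d\ge\sqrt n$ bins, $R_Q\asymp\sqrt{\log(en)/n}$, whereas their bound tends to zero as $d$ grows.

The savings in labels do not extend to all witness classes. The usual noisy parity construction gives a counterexample.

**Proposition 5** *For each $d$ there are a binary class $\mathcal W$ of VC dimension $d$ and a law $Q$ on $[\epsilon,1-\epsilon]$ such that, for all $1\le n\le N$,*

$$c_\epsilon\min\{1,\sqrt{d/n}\}\le\mathfrak M_n(\mathcal W,Q)\le\mathfrak M_{n,N}(\mathcal W)\le C\min\{1,\sqrt{d/n}\}.$$

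**Proof** See Section C.4. ■

## 3. Squared calibration error

### 3.1. Overview

With known masses, $\theta_2$ is a quadratic functional. With unknown masses it is singular at $p_i=0$, and rare forecasts become the main difficulty.

Related singularities have been studied without unlabeled data. Testing equality of two distributions against Hellinger distance $\delta$ takes on the order of $\min\{d^{3/4}\delta^{-2},d^{2/3}\delta^{-8/3}\}$ samples (Diakonikolas and Kane, 2016; Daskalakis et al., 2018). This corresponds to the case $N=n$, $\tau=0$ below. Daskalakis et al. also show that constant tolerance requires $\Omega(d/\log d)$ samples. For total variation, Canonne et al. (2022) describe intermediate tolerances up to logarithms.

For treatment effects with a discrete covariate, Zeng et al. (2024) prove a lower bound of order $d/(n\log n)$. They obtain a faster rate for a weighted effect when the covariate distribution is known.

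We determine the joint dependence on $n$, $N$, $d$ and the level of miscalibration, with no logarithmic gap. Call an interval $\hat I$ *honest* if $P(\theta_2\in\hat I)\ge0.9$ for every $P$. Let $\mathfrak L_{n,N}(\tau)$ be the infimum of the lengths $\Delta$ for which some honest interval satisfies

$$P(|\hat I|\le\Delta)\ge0.9\quad\text{whenever }\theta_2(P)\le\tau.$$

To state the rate, set

$$m=\min\{d,N\},\qquad\sigma=\frac{\sqrt m}n,\qquad h=\frac dN,\qquad L=\log\Big(e+\frac{\min\{\tau,h\}}\sigma\Big),$$

$$\rho(\tau)=\min\Big\{\frac hL,\sqrt{\frac{h(\tau+\sigma)}L}\Big\},\qquad R_2(\tau)=\min\Big\{1,\ \sigma+\sqrt{\frac\tau n}+\rho(\tau)\Big\}.$$

### 3.2. Minimax lower bound for confidence intervals

The term $\rho(\tau)$ is the cost of the unknown masses. It comes from the same construction as the second term of Theorem 1.

**Theorem 6** *Suppose every bin meets $[\epsilon,1-\epsilon]$. For all $1\le n\le N$ and $\tau\in[0,1]$,*

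$$\mathfrak L_{n,N}(\tau)\ge c_\epsilon R_2(\tau).$$

**Proof** See Section D.1. ■

### 3.3. A matching upper bound

We estimate $\mu_i^2$ from pairs of labels, and a lower approximation of $1/p_i$ from the unlabeled counts. Intersecting the resulting confidence sets over all levels of approximation removes the need to know $\tau$.

**Theorem 7** *For every partition into $d$ bins and all $1\le n\le N$, there is a single honest interval $\hat I$ such that $P(|\hat I|\le CR_2(\tau))\ge0.9$ for every $\tau\in[0,1]$ and every $P$ with $\theta_2(P)\le\tau$.*

**Proof** See Section D.2. ■

### 3.4. Some consequences

Fix $\epsilon$, assume that every bin meets $[\epsilon,1-\epsilon]$, and let $N\ge n\ge d$. At a calibrated predictor, the optimal length has order

$$\frac{\sqrt d}n+\frac{d^{3/4}}{\sqrt{nN}}.$$

Without a lower bound on the bin masses, the rate $\sqrt d/n+\sqrt{\tau/n}$ of Areces et al. (2024) is therefore attainable for all $\tau$ exactly when $N$ is at least of order $n\sqrt d$. Necessity follows from the display. Sufficiency follows from $\rho(\tau)\le h$.

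When $N=n$ and $\sqrt d/n\le\tau\le d/(n\ell)$, the optimal length has order $\sqrt{d\tau/(nL)}$. Areces et al. removed a factor $\sqrt d$ from the bound of Kumar et al. (2019) for samples in which every value is observed. In this range, the possibility of rare values brings that factor back, up to $\sqrt L$.

## 4. Discussion

Three questions remain open. First, our lower bounds do not track the best dependence on $\epsilon$, which matters for predictors whose forecasts are close to zero or one. Second, for the weak calibration error we have found only the worst-case rate over levels of miscalibration, and we do not know the analogue of $R_2(\tau)$. Third, Theorem 2 and Proposition 5 show that VC dimension does not determine how much unlabeled forecasts help. It would be useful to identify a property of the witness class that does.

## Appendix A. Lower bound techniques

### A.1. Testing between two priors

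Call priors $\Pi_0,\Pi_1$ on $P$ *$(t,\Delta)$-confusable* for a functional $\theta$ if

$$\Pi_0(\theta\le t)\ge0.9,\qquad\Pi_1(\theta\ge t+\Delta)\ge0.9,$$

and the two mixture laws of the data are within total variation distance $0.1$.

**Lemma 8** *If such priors exist, every estimator of $\theta$ has worst-case expected error at least $\Delta/6$. If also $\theta=\theta_2$ and $t\le\tau$, then $\mathfrak L_{n,N}(\tau)\ge\Delta$.*

**Proof** Thresholding an estimator at $t+\Delta/2$ gives a test whose two error probabilities sum to at least $0.9$. The two probabilities of $|\hat\theta-\theta|\ge\Delta/2$ therefore sum to at least $0.7$, which proves the first claim.

If $\mathfrak L_{n,N}(\tau)<\Delta$, then for some honest interval the event $\{\sup\hat I<t+\Delta\}$ has probability at least $0.7$ under the first mixture and at most $0.2$ under the second. This contradicts the total variation bound. ■

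We use the following consequence of duality and Bernstein's theorem on approximating $|x|$ (Lepski et al., 1999; Cai and Low, 2011).

**Fact 9** *For each $k\ge1$ there are probability measures $\pi_0,\pi_1$ on $[-1,1]$ with the same first $k$ moments and $\int|v|\,d\pi_1-\int|v|\,d\pi_0\ge c/k$.*

For $S\in[\epsilon,1-\epsilon]$, we say that a bin has *tilt* $v\in[-1,1]$ if $P(Y=1\mid S)=S+\epsilon v$ on that bin. Relative to tilt zero, a labeled observation has likelihood ratio

$$1+v\xi,\qquad \xi=\frac{\epsilon(Y-S)}{S(1-S)}.\tag{1}$$

Under tilt zero, $\mathbb E[\xi\mid S]=0$ and $\mathbb E[\xi^2\mid S]\le1$.

### A.2. Hiding miscalibration among bins of unknown mass

Fix distinct forecasts $s_1,\dots,s_d\in[\epsilon,1-\epsilon]$, one for each bin. Let $\pi_0,\pi_1$ be laws on $[-1,1]$ with the same first $k\ge1$ moments. Let $\nu$ be a finitely supported signed measure on $(0,\infty)$ such that $|\nu|$ has total mass at most $1/2$.

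Under $\Pi_\iota$, for $\iota\in\{0,1\}$, draw $(\Lambda_i,v_i)$ independently for each $i<d$ as follows.

- With probability $|\nu(\{x\})|$, set $\Lambda_i=x$. Draw $v_i\sim\pi_\iota$ if $\nu(\{x\})>0$, and $v_i\sim\pi_{1-\iota}$ otherwise.
- With probability $m/(2d)$, draw $\Lambda_i\sim\mathrm{Exp}(1)$ and set $v_i=0$.
- With the remaining probability, set $\Lambda_i=v_i=0$.

Put $\Lambda_d=10N$, $v_d=0$ and $W=\sum_i\Lambda_i$. The law $P$ gives $s_i$ mass $\Lambda_i/W$ and tilt $v_i$. Bins of the second kind serve only to add noise, as in the closeness testing lower bounds of Diakonikolas and Kane (2016).

**Lemma 10** *Let $\Sigma=\sum_{l>k}\frac{3^l}{l!}\big|\int x^l\,d\nu\big|$. If $d\Sigma\le N\sigma/100$, the two mixture laws of the data are within total variation distance $0.1$.*

**Proof** First suppose that bin $i$ receives $\mathrm{Poi}(\Lambda_i)$ points, each labeled independently with probability $n/N$. The bins are then independent under each mixture.

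Fix $i<d$ and condition on the bin receiving $j$ points. By (1), the likelihood ratios for tilts $v,v'$ have inner product $(1+\gamma vv')^j$ under tilt zero, where $0\le\gamma\le n/N$. The squared $L^2$ distance between their $\pi_1$- and $\pi_0$-averages is

$$\sum_{l\le j}\binom jl\gamma^l\Big(\int v^l\,d(\pi_1-\pi_0)\Big)^2\le4\cdot2^j(n/N)^2\,\mathbf 1\{j>k\}.$$

On the event of $j$ points, the two laws of the bin differ by $\alpha_j=\int e^{-x}x^j/j!\,d\nu$ times the difference of these averages. The noise bins ensure that each law dominates $\frac m{2d}2^{-j-1}$ times the tilt-zero law of $j$ points. The $\chi^2$ divergence for this bin is therefore at most

$$\frac{16dn^2}{mN^2}\sum_{j>k}4^j\alpha_j^2.$$

Expanding $e^{-x}$ gives $|\alpha_j|\le\sum_{l\ge j}\binom lj|\int x^l\,d\nu|/l!$, so $\sum_{j>k}2^j|\alpha_j|\le\Sigma$. The divergences thus sum over the bins to at most $16(d\Sigma/(N\sigma))^2\le0.0016$. The total variation distance is at most $\frac12(e^{0.0016}-1)^{1/2}<0.03$.

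Finally, $\mathbb P(\mathrm{Poi}(10j)<j)\le2^{j-1}e^{-5j}\le e^{-5}$ for $j\ge1$. Except with probability $2e^{-5}$, the Poisson sample has at least $N$ points and at least $n$ labels. On that event, random subsampling produces the original experiment. Its total variation distance is at most $0.03+4e^{-5}<0.1$. ■

The next measure has a block of vanishing moments that starts just after the moments matched by $\pi_0$ and $\pi_1$. Its reweighting by a power of $x$ extends a device used by Wu and Yang (2019).

**Lemma 11** *Let $1\le k\le K$ be integers, $b=k^2/(180K)$ and $0<a\le b/4$. There is a measure $\nu=\frac14\delta_a+\nu'$ as above, with $\nu'$ supported in $[b,\infty)$, such that*

$$\int x\,d|\nu'|\le\frac a4\Big(\frac{2a}b\Big)^k\le\frac a8,\qquad\int x^2\,d|\nu|\le a^2,\qquad\Sigma\le a^22^{-K}.$$

**Proof** Let $H=K/20$. Let $x_0,\dots,x_K$ be the extremal points of the Chebyshev polynomial $T_K$, mapped to $[b,b+H]$. Lagrange interpolation gives weights with $g(a)=\sum_jw_jg(x_j)$ for every polynomial $g$ of degree at most $K$. Since $a<b$, the weights alternate in sign. Hence

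$$\sum_j|w_j|=T_K\Big(1+\frac{2(b-a)}H\Big)\le e^{2K\sqrt{b/H}}=e^{2k/3}\le2^k.$$

Set $\nu'=-\frac14\sum_jw_j(a/x_j)^{k+1}\delta_{x_j}$. Since $a/x_j\le a/b\le1/4$, the mass of $|\nu|$ is at most $1/2$ and the first two bounds hold.

By interpolation, $\int x^l\,d\nu=0$ for $k+1\le l\le k+K+1$. The support of $\nu$ lies in $[0,K/18]$, so

$$\Sigma\le9a^2\sum_{l\ge K+1}\frac{(K/6)^l}{(l+2)!}\le\frac{9a^2}{12}\sum_{l\ge K+1}(e/6)^l\le a^22^{-K}.\qquad■$$

## Appendix B. Upper bound techniques

### B.1. Properties of the rates and Poisson sampling

The function $\beta$ is nonincreasing in $\lambda$. Because $\log(1+u)/u^2$ is decreasing, $\beta$ is also nonincreasing in $l$, and $\lambda\beta(\lambda,l)$ is nondecreasing in $\lambda$. Concavity of the logarithm gives

$$\beta(\lambda,l)\ge\frac{\log2}{l}\min\{1,\sqrt{l/\lambda}\}.\tag{2}$$

It also gives $\log(1+\sqrt{i/n})\ge n^{-1/2}\log(1+\sqrt i)\ge\ell_i/(4\sqrt n)$. Since $q_i\le1/i$,

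$$\min\{R_1,R_Q\}\ge\frac1{4\sqrt n}.\tag{3}$$

For the upper bounds, we may assume that we have three independent Poisson samples: one labeled sample of mean size $n$, and two unlabeled samples of mean size $N$. Indeed, the original data supply such samples with mean sizes $n/10$, $N/10$ and $N/10$, except with probability $Ce^{-cn}$. Replacing $(n,N)$ by $(n/10,N/10)$ changes each rate by at most a constant factor.

All our rates are $\gtrsim1/n$, and we clip estimates to $[0,1]$. Bounded $n$ is therefore trivial, and for large $n$ the exceptional event is negligible.

### B.2. Unbiased estimates of polynomials

Fix a bin with parameters $p,\mu$, and let $\omega=\mathbb E[(Y-S)^2\mathbf 1\{S\in B\}]\le p$. Let $Z_1,Z_2,\dots$ be the labeled residuals $Y-S$ in this bin. Define $U_0=1$ and

$$U_j=n^{-j}\sum_{i_1,\dots,i_j\text{ distinct}}Z_{i_1}\cdots Z_{i_j}.$$

Let $G$ be a standard complex Gaussian, so that $|G|^2\sim\mathrm{Exp}(1)$, and put $\zeta=\mu+\sqrt{\omega/n}\,G$. Then

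$$\mathbb E[U_jU_l]=\mathbb E[\zeta^j\bar\zeta^{\,l}].\tag{4}$$

To see this, note that $\sum_jt^jU_j/j!=\prod_i(1+tZ_i/n)$. Both sides of (4) then have the exponential generating function $\exp((t+t')\mu+tt'\omega/n)$.

For a real polynomial $F$, replacing each $\mu^j$ by $U_j$ therefore gives an unbiased estimate $\hat F$ of $F(\mu)$, with

$$\mathbb E\hat F^2=\mathbb E|F(\zeta)|^2=\sum_{l\ge0}\frac{(\omega/n)^l}{l!}F^{(l)}(\mu)^2.\tag{5}$$

The same construction estimates polynomials in $p$ from an unlabeled sample, with $Z_i=1$ and $(n,\mu,\omega)$ replaced by $(N,p,p)$.

We bound (5) using Bernstein's growth inequality (DeVore and Lorentz, 1993). If $A$ has degree at most $k$ and $|A|\le1$ on $[-1,1]$, then $|A(z)|\le\varrho^k$, where $\varrho\ge1$ solves $\varrho+1/\varrho=|z-1|+|z+1|$. For complex $z,w$ and real $|x|\le1/2$, this implies

$$|A(z)|\le(1+2|z|)^k,\qquad|A(x+w)|\le(1+2|w|)^{2k}.\tag{6}$$

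The first bound follows from $\varrho=|z+\sqrt{z^2-1}|$. For the second, apply $|a+w|\le a+\operatorname{Re}w+|w|^2/(2a)$ with $a=1\pm x$ and $\pm w$. This gives $(\sqrt\varrho-1/\sqrt\varrho)^2\le4|w|^2$, so $\sqrt\varrho\le1+2|w|$.

We also use the following implication, valid for $l\ge1$ and $j,s\ge0$:

$$j\log(1+s\sqrt l)\le\frac l{100}\quad\Longrightarrow\quad\mathbb E(1+2s|G|)^{4j}\le2e^{l/20}.\tag{7}$$

Indeed, $1+2s|G|\le(1+s\sqrt l)^{1+2|G|/\sqrt l}$. The integrand is thus at most $\exp(0.04\,l+0.08\sqrt l\,|G|)\le\exp(l/20+|G|^2/2)$.

### B.3. Estimating the contribution of one bin

For each $k\ge1$ there is a polynomial $A_k$ of degree at most $k$, with $A_1=0$, such that

$$A_k(0)=0,\qquad|A_k'(x)|\le1,\qquad\big|A_k(x)-|x|\big|\le C/k\quad\text{on }[-1,1].$$

To construct it, let $A_k'(\cos\phi)$ be the convolution of $\operatorname{sign}(\cos\phi)$ with a Jackson kernel of degree less than $k$. This kernel is an even probability density with first absolute moment $O(1/k)$. Hence $|A_k'|\le1$ and $\int_{-1}^1|A_k'-\operatorname{sign}|\le C/k$. Integrating from zero gives $A_k$.

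**Lemma 12** *Suppose $r\ge2p$, $l\ge1$ and $k\log(1+\sqrt{l/(nr)})\le l/100$. As an estimate of $|\mu|$, the unbiased estimate of $rA_k(\mu/r)$ has bias at most $Cr/k$ and variance at most $2e^{l/20}\min\{r^2,r/n\}$.*

**Proof** The bias bound is immediate. Put $x=\mu/r$ and $s^2=1/(nr)\ge\omega/(nr^2)$. By (5), the variance is at most

$$r^2\sum_{j\ge1}\frac{s^{2j}}{j!}A_k^{(j)}(x)^2\le r^2\min\big\{\mathbb E|A_k(x+sG)|^2,\ s^2\,\mathbb E|A_k'(x+sG)|^2\big\}.$$

Both $A_k$ and $A_k'$ are bounded by one on $[-1,1]$, and $|x|\le1/2$. Now apply (6) and (7). ■

The next lemma covers the case where the known bound $r$ is much larger than $p$.

**Lemma 13** *Suppose $r\ge\max\{p,\ell/N\}$, and let $k,D\ge1$ be integers with*

$$kD\le\ell/100,\qquad k\log\big(1+\sqrt{\ell/(nr)}\big)\le\ell/100.$$

*There is an estimate of $|\mu|$, using only the labeled and unlabeled points in the bin, with bias at most $C(p+r/D^2)/k$ and variance at most $4r^2e^{\ell/5}$.*

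**Proof** Define

$$g(x)=\frac34\cdot\frac{1-T_D(1-2x)/T_D(1+2D^{-2})}{x+D^{-2}},\qquad\psi(x,y)=\frac{A_k(y\,g(x))}{g(x)}.$$

The numerator of $g$ vanishes at $x=-D^{-2}$, so $g$ is a polynomial. Since $T_D(1+2D^{-2})\ge3$, we have $\frac12\le(x+D^{-2})g(x)\le1$ on $[0,1]$.

Since $A_k(0)=0$, the function $\psi$ is a polynomial of degree at most $kD$ in $x$ and at most $k$ in $y$. For $|y|\le x\le1$ we have $|yg(x)|\le1$, and therefore

$$|\psi(x,y)|\le|y|,\qquad\big|\psi(x,y)-|y|\big|\le\frac{C}{k\,g(x)}\le\frac{2C(x+D^{-2})}k.$$

Use the unbiased estimate of $r\psi(p/r,\mu/r)$, estimating powers of $p$ and $\mu$ from the two independent samples. The last display gives the bias bound.

By (4) and independence, the second moment is $r^2\mathbb E|\psi(z,w)|^2$. Here

$$|z-p/r|\le s'|G'|,\qquad|w-\mu/r|\le s|G|,\qquad s'=(Nr)^{-1/2},\qquad s=(nr)^{-1/2},$$

and $G'$ is an independent copy of $G$. We have $|\psi|\le1$ on $[\frac12,1]\times[-\frac12,\frac12]$. Applying the first bound of (6) in each variable gives

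$$|\psi(z,w)|\le(1+2|4z-3|)^{kD}(1+4|w|)^k\le35^{kD}(1+2s'|G'|)^{kD}(1+2s|G|)^k.$$

Since $s'\sqrt\ell\le1$, (7) applies to both random factors. The second moment is at most $4r^2\,35^{\ell/50}e^{\ell/10}\le4r^2e^{\ell/5}$. ■

## Appendix C. Proofs for the weak calibration error

We begin with Theorem 4, which is used in the proof of Theorem 1.

### C.1. Proof of Theorem 4

Write $\lambda_i=nq_i$, $\beta_i=\beta(\lambda_i,\ell_i)$ and $t_i=q_i\beta_i$. By Section B.1, the $t_i$ are nonincreasing, so

$$t_i\le R_Q/i.\tag{8}$$

**Upper bound.** If $\beta_i>1/100$, estimate $|\mu_i|$ by zero, with error at most $100t_i$. Otherwise apply Lemma 12 with $r=2q_i$, $l=\ell_i$ and $k=\lfloor1/(100\beta_i)\rfloor$. The bias is $O(t_i)$. By (2), the variance is $O(i^{1/20}\ell_i^2t_i^2)$.

The bins are independent. By (8), the sum of the estimates has bias $O(R_Q)$ and variance $\lesssim R_Q^2\sum_ii^{-39/20}\ell_i^2\lesssim R_Q^2$.

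**Lower bound when the largest bins dominate.** Let $i_0$ be a large numerical constant, chosen below. Suppose $\sum_{i<i_0}t_i\ge R_Q/2$, so that $t_1\gtrsim R_Q$. Compare the calibrated law with the law that has tilt $v=\min\{1,\lambda_1^{-1/2}\}/10$ in the first bin only.

By (1), the $\chi^2$ divergence of the samples is at most $e^{0.01}-1$. The values of $\theta_1$ differ by $\epsilon q_1v\ge\epsilon t_1/10$. Lemma 8 gives the claim.

**Lower bound in the remaining case.** Now $\sum_{i\ge i_0}t_i\ge R_Q/2$. For $i\ge i_0$, set

$$a_i=\min\{1,\sqrt{\ell_i/\lambda_i}\},\qquad x_i=\max\{1,\ell_i/\lambda_i\},\qquad k_i=\Big\lceil\frac{100\,\ell_i}{\log(ex_i)}\Big\rceil.$$

Considering $\lambda_i\ge\ell_i$ and $\lambda_i<\ell_i$ separately shows that $a_i/k_i\ge\beta_i/200$.

Under $\Pi_\iota$, give bin $i\ge i_0$ the tilt $a_iv_i$. The $v_i$ are independent, and $v_i$ has the law $\pi_\iota$ of Fact 9 with $k=k_i$. The other bins have tilt zero.

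The prior means of $\theta_1$ differ by at least $c\epsilon R_Q$, where $c$ does not depend on $i_0$. By (2) and (8), each prior variance is at most

$$\epsilon^2\sum_{i\ge i_0}q_i^2a_i^2\le3\epsilon^2R_Q^2\sum_{i\ge i_0}\ell_i^2/i^2.$$

For large enough $i_0$, Chebyshev's inequality gives the separation required in Section A.1, with $\Delta=c\epsilon R_Q/2$.

To bound the total variation distance, consider a Poisson sample of mean size $10n$. By (1), the likelihood ratios of bin $i$ for tilts $v,v'$ have inner product $\exp(\lambda'vv')$, where $\lambda'\le10\lambda_i$. Since $\lambda_ia_i^2=\ell_i/x_i$, the two mixture likelihood ratios have squared $L^2$ distance at most

$$4\sum_{j>k_i}\frac{(10\ell_i/x_i)^j}{j!}\le4\sum_{j>k_i}(ex_i)^{-j/2}\le8e^{-50\ell_i}.$$

The first inequality uses $j!\ge(j/e)^j$ and $\log(ex)\le2\sqrt x$. The total variation distances sum over the bins to less than $0.01$. Passing to $n$ observations adds at most $2e^{-5}$, as in Lemma 10. The priors are thus confusable, and Lemma 8 applies. ■

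### C.2. Proof of Theorem 1

Restrict $S$ to the $d$ shattered points and regard each point as a bin. Then $\mathrm{CE}(f,\mathcal W)=\theta_1$. Theorem 4 with uniform $Q$, together with monotonicity of $\beta$, gives the lower bound $c_\epsilon\beta(n/d,\ell)$.

It remains to prove the lower bound $c_\epsilon\min\{1,\sqrt{d/(N\ell)}\}$. If $N\ge d\ell$, reveal all $N$ labels and apply Theorem 4 and (2). If $N$ is bounded by a numerical constant, apply Theorem 4 and (3). So assume that $N<d\ell$ and that $N$, and hence $d$, is large.

Set

$$K=\lceil5\ell\rceil,\qquad k=\big\lceil\sqrt{N\ell/d}\,\big\rceil,\qquad a=\frac N{4320\,d}.$$

Then $k\le K\le6\ell$ and $a\le k^2/(720K)$. Use the priors of Section A.2, with $\nu$ from Lemma 11 and $\pi_0,\pi_1$ from Fact 9. Since $N\sigma\ge1$ and $d\Sigma\le d(K/720)^22^{-K}\le1/100$, Lemma 10 applies.

We have $\theta_1=\epsilon V/W$, where $V=\sum_i\Lambda_i|v_i|$. The mean of $W$ is the same under both priors and lies in $[10N,11N]$. The two means of $V$ are at most $N$, and they differ by at least

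$$(d-1)\,\frac ck\int x\,d\nu\ge(d-1)\,\frac{ca}{8k}\gtrsim\frac Nk.$$

Both $V$ and $W$ have variance at most $da^2+m\le N^2/d+N$. We also have $k\le2\ell$ and $k^2\le2+2N\ell/d$. This variance is therefore an arbitrarily small multiple of $N^2/k^2$ once $N$ is large enough.

By Chebyshev's inequality, the priors are confusable with $\Delta\gtrsim\epsilon/k\gtrsim\epsilon\min\{1,\sqrt{d/(N\ell)}\}$. Lemma 8 completes the proof. ■

### C.3. Proof of Theorem 2

If $R_1>1/700$, the zero estimator suffices. Otherwise let $k=\lfloor1/(700R_1)\rfloor$. Then $1/k\lesssim R_1$, and

$$k\log\big(1+\sqrt{\ell/(nr)}\big)\le\ell/700\quad\text{for every }r\ge1/d.\tag{9}$$

**Bounding the masses.** Let $M_i'\sim\mathrm{Poi}(Np_i)$ be the counts in the first unlabeled sample. Set

$$r_i=\frac4N\Big(M_i'+\frac Nd+2\ell\Big).$$

Markov's inequality applied to $e^{-M_i'}$ gives $\mathbb P(r_i<2p_i)\le e^{-2\ell-N/d}$. Hence $r_i\ge2p_i$ for all $i$, except with probability at most $e^{-\ell-N/d}\le\sqrt{d/(N\ell)}\le R_1$.

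Condition on counts for which these bounds hold. Call bin $i$ *heavy* if $M_i'+N/d\ge\ell$, and *light* otherwise.

**Heavy bins.** Here $1/d\le r_i\le12(M_i'/N+1/d)$, so the sum of $r_i$ over heavy bins has expectation at most $24$. By (9), we may apply Lemma 12 with $r=r_i$ and $l=\ell$. Averaged over the counts, the total bias is $O(1/k)$ and the total conditional variance is $O(d^{1/20}/n)$.

This variance is $O(R_1^2)$. If $n\ge d$, then (2) gives $R_1\gtrsim\sqrt{d/n}/\ell$. If $n<d$, then (2) gives $R_1\gtrsim1/\ell$, while $R_1\le1/700$ forces $n\gtrsim\sqrt d$.

**Light bins.** These exist only if $N<d\ell$, and in that case $R_1\ge1/\ell$. Each has mass at most $r:=12\ell/N$, and $rd>12$. Put $D=\lceil\sqrt{rd}\,\rceil$. Then $D\le7\ell R_1$, so $kD\le\ell/100$.

By (9), Lemma 13 applies, using the second unlabeled sample. The bias in bin $i$ is $O((p_i+1/d)/k)$, which sums to $O(1/k)$. Since $R_1<1$ implies $N\ge d/\ell$, the total variance is at most

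$$4dr^2e^{\ell/5}\lesssim\ell^4d^{-4/5}\lesssim\ell^{-2}\le R_1^2.$$

The estimates are conditionally independent across bins. Their sum, clipped to $[0,1]$, has expected error $O(R_1)$. ■

### C.4. Proof of Proposition 5

Index $2^d$ distinct points of $[\epsilon,1-\epsilon]$ by $\mathbb F_2^d$, and let $Q$ be uniform on them. Let $\mathcal W$ consist of the $2^d$ characters, extended by $1$ elsewhere. This class shatters a basis, so its VC dimension is $d$. Hoeffding's inequality and a union bound show that the plug-in estimator has error $O(\sqrt{d/n})$.

For the lower bound, let $u^2=\min\{1,d/(100n)\}$. Draw $w$ uniformly from $\mathcal W$ and set

$$P(Y=1\mid S)=S+\epsilon u\sqrt{S(1-S)}\,w(S).$$

Then $\mathrm{CE}(f,\mathcal W)\ge\epsilon^2u$. By orthogonality of the characters, the $\chi^2$ divergence of this mixture from the calibrated law is

$$2^{-d}\big((1+\epsilon^2u^2)^n-1\big)\le2^{-d}(e^{d/100}-1)\le0.01.$$

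Lemma 8 gives the claim. ■

## Appendix D. Proofs for the squared calibration error

### D.1. Proof of Theorem 6

Choose $s_i\in B_i\cap[\epsilon,1-\epsilon]$. By Lemma 8, it suffices to give confusable priors for each term of $R_2(\tau)$, truncated at one. The first two constructions follow Areces et al. (2024).

**The term $\sigma$.** Let $S$ be uniform on the $s_i$. Compare tilt zero with independent uniform tilts $\pm u$, where $u^2=\min\{1,\sqrt d/(10n)\}$. By (1) and the sub-Gaussian bound for random signs, $1+\chi^2\le\exp(n^2u^4/(2d))\le e^{1/200}$. These priors are $(0,\epsilon^2u^2)$-confusable, and $u^2\gtrsim\min\{1,\sigma\}$.

**The term $\sqrt{\tau/n}$.** Let $S=s_1$. Compare the tilts $v=\sqrt\tau/4$ and $v+1/(20\sqrt n)$. The $\chi^2$ divergence per label is at most $1/(150n)$. The first law has $\theta_2\le\tau$, and the second has a value larger by at least $\epsilon^2\sqrt{\tau/n}/40$.

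**The term $\rho(\tau)$.** If $d$ is bounded, then $\rho(\tau)\le d/N\lesssim\sigma$, so assume that $d$ is large. Use Section A.2 with $k=1$, $\pi_0=\delta_0$ and $\pi_1$ uniform on $\{-1,1\}$. Then

$$\theta_2=\epsilon^2\sum_i\Lambda_iv_i^2/W.$$

In both cases below, $\nu$ has an atom of mass $1/4$ at $a=u/h$ for some $u\le1$, and $\int x\,d|\nu|\le3a/8$. Thus $\mathbb E\sum_{i<d}\Lambda_i\le N$. With $\Pi_1$-probability at least $0.9$, we have $W\le30N$ and at least $d/8$ bins select this atom. On that event,

$$\theta_2\ge\epsilon^2u/240.\tag{10}$$

*Case 1: $\min\{\tau,h\}\le\sigma$.* Take $\nu=\frac14\delta_a$ and $u=c\min\{1,h,\sqrt{h\sigma}\}$, with $c$ small. Under $\Pi_0$ we have $\theta_2=0$. Also $\Sigma=(e^{3a}-1-3a)/4\le2a^2$, so $d\Sigma/N\le2u^2/h\le\sigma/100$.

By Lemma 10 and (10), the priors are $(0,\epsilon^2u/240)$-confusable. In this case $\rho(\tau)\le\sqrt2\min\{h,\sqrt{h\sigma}\}$, so $u\gtrsim\min\{1,\rho(\tau)\}$.

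*Case 2: $\min\{\tau,h\}>\sigma$.* Let $K=\lceil\log_2(\min\{\tau,h\}/\sigma)\rceil$, so that $1\le K\le3L$. Set

$$u=c\min\{1,\ h/K,\ \sqrt{h\tau/K}\}\gtrsim\min\{1,\rho(\tau)\}.$$

For small $c$ we have $a\le1/(720K)$, and we take $\nu$ from Lemma 11. Then

$$d\Sigma/N\le2^{-K}u^2/h\le c^22^{-K}\min\{\tau,h\}\le\sigma/100,$$

so Lemma 10 applies.

Under $\Pi_0$, only bins drawn from $\nu'$ can have nonzero tilt. Lemma 11 and $W\ge10N$ give $\mathbb E\theta_2\le9\epsilon^2Ku^2/h$. With probability at least $0.9$, therefore,

$$\theta_2\le t:=90\epsilon^2Ku^2/h.$$

For small $c$, we have $t\le\min\{\tau,\epsilon^2u/480\}$. By (10), the priors are $(t,\epsilon^2u/480)$-confusable. ■

### D.2. Proof of Theorem 7

Ignore bins with $p_i=0$. Let $M_i\sim\mathrm{Poi}(\Lambda_i)$ be the unlabeled counts, where now $\Lambda_i=Np_i$. Let $V_i$ be the statistic $U_2$ for bin $i$. By (5),

$$\mathbb EV_i=\mu_i^2,\qquad\operatorname{Var}V_i\le4\mu_i^2p_i/n+2p_i^2/n^2.$$

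For each integer $K\ge1$, define

$$\phi_K(j)=\frac{2(-4K)^jj!}{(2j+2)!},\qquad\hat\theta_K=\sum_i\frac{NV_i}{M_i+1}-\sum_i\frac{NV_i\,\phi_K(M_i+1)}{M_i+1}.$$

The alternating correction is in the spirit of the smoothed Good–Toulmin estimators of Orlitsky et al. (2016).

**Mean.** For $M\sim\mathrm{Poi}(\Lambda)$, the power series of $\sin^2$ gives

$$\mathbb E\phi_K(M)=e^{-\Lambda}\frac{\sin^2\sqrt{K\Lambda}}{K\Lambda}\in\Big[0,\frac1{1+K\Lambda/3}\Big].$$

The upper bound uses $1/\sin^2u\ge u^{-2}+1/3$. This follows from the Laurent series for $0<u<\pi$, and from $\sin^2u\le1$ for $u\ge\pi$.

Put $u_i=\mu_i^2/p_i\le p_i$. Since $\phi_K(0)=1$, shifting the Poisson sum gives $\mathbb E\hat\theta_K=\sum_iu_i(1-\mathbb E\phi_K(M_i))$. By Cauchy–Schwarz,

$$\theta_2\ge\mathbb E\hat\theta_K\ge\sum_i\frac{u_i^2}{u_i+3/(KN)}\ge F_K(\theta_2),\qquad F_K(t):=\frac{t^2}{t+3h/K}.\tag{11}$$

**Variance.** We have $\mathbb E(M+1)^{-2}\le\min\{1,2/\Lambda^2\}$. The Poisson Poincaré inequality, $\operatorname{Var}g(M)\le\Lambda\,\mathbb E(g(M+1)-g(M))^2$, gives $\operatorname{Var}((M+1)^{-1})\le6/\Lambda^3$. Since $\sum_i\min\{\Lambda_i,1\}\le m$, the first sum in $\hat\theta_K$ has variance at most

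$$\sum_i\Big(\frac{8u_i}n+\frac{4\min\{\Lambda_i,1\}}{n^2}+\frac{6u_i}N\Big)\le\frac{14\theta_2}n+4\sigma^2.$$

Next, $(2j+2)!\ge2\cdot4^j(j!)^2$, so $|\phi_K(j)|\le K^j/j!\le e^{2K}2^{-j}$. Using $N\ge n$, the second sum has variance at most

$$\frac{e^{4K}}{n^2}\sum_i(\Lambda_i^4+4\Lambda_i^3+2\Lambda_i^2)e^{-3\Lambda_i/4}\lesssim e^{4K}\sigma^2.$$

The first sum does not depend on $K$. By Chebyshev's inequality and a union bound, with probability at least $0.95$,

$$|\hat\theta_K-\mathbb E\hat\theta_K|\le\eta_K(\theta_2)\quad\text{for all }K\ge1,\qquad\eta_K(t):=C\big(\sqrt{t/n}+\sigma e^{3K}\big).\tag{12}$$

**The interval.** Call $t\in[0,1]$ *feasible* if

$$F_K(t)-\eta_K(t)\le\hat\theta_K\le t+\eta_K(t)\quad\text{for all }K\ge1.$$

Let $\hat I$ be the convex hull of the feasible points, or $[0,1]$ if there are none. On the event (12), the value $\theta_2$ is feasible by (11). The interval is therefore honest.

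**Length.** Work on the event (12), and let $\tau\ge\theta_2$. Take feasible points $t\le t'$, one of which is $\theta_2$, so that $t\le\tau$. It suffices to bound $t'-t$.

Set $K=\lceil L/6\rceil$, $b=3h/K$ and $F=F_K(t')$. Then

$$t'-F=\frac{t'b}{t'+b}\le\min\{1,\ b,\ \sqrt{bF}\}.\tag{13}$$

In particular $t'-F\le3m/N$, so $t'/n\le F/n+3\sigma^2$. Feasibility of both points now gives

$$F\le t+2\eta_K(t')\le t+C\sqrt{F/n}+C\sigma e^{3K}.$$

Solving this quadratic inequality in $\sqrt F$, and using $1/n\le\sigma$, we obtain $F\le t+\kappa$, where $\kappa=C(\sqrt{\tau/n}+\sigma e^{L/2})$. By (13),

$$t'-t\le\kappa+\min\{b,\sqrt{b(\tau+\kappa)}\}.$$

Since $\sigma e^L=e\sigma+\min\{\tau,h\}$, we have $\kappa\lesssim\tau+\sigma$. As $b\le18h/L$, the minimum in the last display is $O(\rho(\tau))$. Finally,

$$\sigma e^{L/2}\le\frac{2\sigma e^L}L\lesssim\sigma+\frac{\min\{\tau,h\}}L\le\sigma+\rho(\tau).$$

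Thus $|\hat I|\lesssim\sigma+\sqrt{\tau/n}+\rho(\tau)$. Since also $|\hat I|\le1$, the theorem follows. ■
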